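# Cost efficiency of institutional incentives on arbitrary networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution can promote cooperation by rewarding cooperators and fining defectors, and it wants to spend as little as possible. For finite stochastic populations, the rigorous theory of this problem has concentrated on well-mixed populations and on schemes that treat all players with the same strategy alike. In this paper, we study it on an arbitrary weighted network and over all adaptive, individually targeted schemes.

We prove that a local scheme establishes cooperation at a cost per head that is bounded independently of the size and structure of the network. This holds for every game with bounded payoff differences and every intensity of selection. For cooperation dilemmas under weak selection, the network changes the optimal cost by at most a factor of two, and this factor is sharp. In the weak selection limit, the optimal costs for bounded-degree graphs of minimum degree at least three, for the well-mixed population and for the ring are in the ratio $1:2\log2:2$. We show that the factor-two law breaks down as selection strengthens, and we determine the worst-case cost up to an absolute constant for all intensities. Finally, we allow frequent mutation and determine the long-run cost of maintaining a given level of cooperation, up to a factor that depends only on that level.

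**Key words**: institution, incentives, cost optimization, networks, evolutionary game theory, evolution of cooperation.

## 1 Introduction

Population structure and institutional incentives are two of the main explanations for cooperation among self-interested individuals (Ohtsuki et al., 2006; Chen et al., 2015). Incentives are paid for by an external decision maker with a limited budget. This leads to a basic question: whom should the institution reward or punish, and how much must it spend?

Duong and Han (2021) analysed this question rigorously for a well-mixed population of size $N$, in which every cooperator is rewarded, or every defector is fined, by a fixed amount. They found an expected cost of order $N^2\log N$ and a phase transition in the intensity of selection. They named networks, mixed incentives, other dilemmas and general mutation as directions for future work. Later papers treated hybrid schemes, threshold schemes and other games, still in well-mixed populations and within prescribed families of schemes (Duong et al., 2023, 2024, 2025). The second of these also studied general mutation numerically.

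For networks, much of the evidence comes from simulations, which suggest that neighbourhood information can save a large part of the budget (Han et al., 2018; Cimpeanu et al., 2023; Nguyen et al., 2025). Analytical work uses deterministic models, such as pair approximation on regular graphs (Wang et al., 2023), deterministic imitation (Riehl et al., 2017) and networked replicator equations (Aurachman and Punzo, 2026). Zino et al. (2019) obtain topology-dependent bounds for a different stochastic problem, in which the controller seeds the desired type directly. To our knowledge, even the order of the optimal cost of incentives was unknown for the stochastic process on a general network. The process has $2^N$ states, and bottlenecks can make it arbitrarily slow while the payments continue.

In this paper, we show that the optimal cost is of order $N^2$ on every network. Since a generation consists of $N$ update steps, this is a bounded amount per head when payments are counted per generation. The schemes that achieve it use only local information. We also find sharp constants, locate a phase transition in the influence of the network, and treat mutation rates that do not vanish as $N$ grows.

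The upper bounds rest on a potential function that counts a link between a cooperator and a defector as more than half converted. Where an incentive would be expensive, unaided imitation creates new links of this kind, so the institution can wait at no cost. The two ingredients of the potential are known. The degree-weighted number of cooperators is the martingale of the voter model (see Sood et al., 2008). The change in the number of mixed links under one update was used by Haslegrave and Puljiz (2017) to prove that the complete graph reaches consensus fastest among regular graphs. The idea of rewarding cooperators according to their neighbourhood is taken from Han et al. (2018).

Section 2 describes the model and the optimization problems, and Section 3 states the results. Section 4 contains explicit computations, and Section 5 discusses limitations. All proofs are in the Supplementary Information that follows the references.

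## 2 Materials and Methods

### 2.1 Networks and cooperation dilemmas

A *network* is a connected graph on a set $V$ of $N\ge2$ players, with weights $w_{uv}=w_{vu}\ge0$ and $w_{vv}=0$. We put $d_v=\sum_u w_{uv}$ and scale the weights so that $\sum_v d_v=N$. The largest and smallest $d_v$ are denoted by $d_{\max}$ and $d_{\min}$. The network is *regular* if all $d_v=1$.

The state is the set $S\subseteq V$ of cooperators. A *mixed link* $uv$ has $u\in S$, $v\notin S$ and $w_{uv}>0$. The symbol $\sum_{uv}$ always denotes a sum over mixed links. Let
$$\operatorname{vol}(S)=\sum_{u\in S}d_u,\qquad \operatorname{cut}(S)=\sum_{uv}w_{uv}.$$
The *exposure* $\varphi_v\in[0,1]$ of a player is the fraction of her link weight that leads to players with the other strategy.

A game assigns a payoff $\Pi_v(S)$ to each player in each state. For $M>0$, the game is *$M$-bounded* if $\Pi_u-\Pi_v\ge -M$ on every mixed link. We consider two dilemmas in particular.

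**Constant dilemmas.** Here $\Pi_u-\Pi_v=-M$ on every mixed link. The Donation Game and the Public Goods Game of Duong and Han (2021) have this form, with $M=-\delta$ in their notation. The game is played across the whole population, and the network determines who learns from whom.

**Local Donation Game.** Each player receives her weighted average payoff from Donation Games with her neighbours, with benefit $b$ and cost $c$, where $b>c>0$. Then
$$\Pi_u-\Pi_v=-c+b(1-\varphi_u-\varphi_v),\tag{1}$$
so the game is $(b+c)$-bounded.

### 2.2 Institutional reward and punishment

Before each update, the institution chooses a number $r_v$ for every player, whose fitness becomes $f_v=\Pi_v+r_v$. Positive values are rewards and negative values are fines. A *scheme* is any rule for making this choice. It may use the whole history and may be randomized. We require only that its incentives be bounded by some constant, which may depend on the scheme and the network.

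A uniformly random player $v$ then revises. With probability $\mu$ she mutates to the other strategy. Otherwise she picks a neighbour $u$ with probability $w_{uv}/d_v$ and copies $u$ with probability $(1+e^{-\beta(f_u-f_v)})^{-1}$. This is the Fermi rule, and $\beta>0$ is the intensity of selection (Traulsen et al., 2006).

#### 2.2.1 Cost of incentives

The cost of one step is
$$\Theta=\sum_v d_v|r_v|.$$
On a regular network this is the usual sum of all incentives. In general it means that incentives are paid per interaction. Since $\sum_v|r_v|\le\Theta/d_{\min}$, our upper bounds also hold for payment per person, with an extra factor $1/d_{\min}$. For an unweighted graph this factor is the mean degree divided by the minimum degree, which is about $2$ for Barabási–Albert networks.

Take $\mu=0$. Let $J_C$ be the expected total cost until absorption, starting from one cooperator at a uniformly random position. Let $J_D$ be the same quantity starting from one defector. Following Duong and Han (2021), we put
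$$E=\tfrac12(J_C+J_D).$$
They allow a player to pick herself as a role model, which only multiplies the well-mixed costs by $N/(N-1)$.

#### 2.2.2 Level of cooperation

Let $\rho_{D,C}$ and $\rho_{C,D}$ be the fixation probabilities of the single cooperator and the single defector. We define the *advantage* of cooperation and, when it is positive, the *price* of the scheme:
$$\varrho=\rho_{D,C}-\rho_{C,D},\qquad P=\frac{2E}{N^2\varrho}.$$
The price is the expected cost, counted per generation, divided by the expected net number of players converted.

A scheme is *$\gamma$-reliable* if
$$\rho_{D,C}\ge\gamma/d_{\max}\quad\text{and}\quad\rho_{C,D}\le e^{-\gamma N/d_{\max}}.$$
On regular networks, the frequency of cooperation under rare mutation, $\rho_{D,C}/(\rho_{D,C}+\rho_{C,D})$, then tends to $1$ exponentially fast in $N$.

For $\mu>0$, the long-run frequency of cooperation and the long-run cost are
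$$\bar f=\liminf_{n\to\infty}\frac1n\sum_{j<n}\frac{\mathbb E\operatorname{vol}(S_j)}N,\qquad \bar E=\limsup_{n\to\infty}\frac1n\sum_{j<n}\mathbb E\,\Theta_j .$$

#### 2.2.3 Optimization problems

The problems of *establishing* and of *maintaining* cooperation are
$$E^*(\varrho_0)=\inf\{E:\varrho\ge\varrho_0\},\qquad \bar E^*(\omega)=\inf\{\bar E:\bar f\ge\omega\},$$
where both infima are over all schemes. In the first problem we constrain the difference of the fixation probabilities. A constraint on their ratio could be met by making both tiny, and cooperation would then almost never arise.

## 3 Main results

The basic constant of the theory is
$$\kappa=\min_{\theta>M}\frac{\theta}{\tanh(\beta(\theta-M)/2)}.\tag{2}$$
Let $y>0$ solve $\sinh y-y=\beta M$. Differentiation shows that the minimizer $\theta^*$ is unique and that
$$\theta^*=\frac{\sinh y}{\beta}=M+\frac y\beta,\qquad \kappa=\frac{1+\cosh y}{\beta}=\frac{\theta^*}{\tau},\qquad\text{where }\tau=\tanh\frac y2.\tag{3}$$
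We have $\kappa\ge M+2/\beta$, because $e^{-y}\ge1-y$. Also $\beta\kappa\to2$ as $\beta M\to0$. We write $q=(1+e^{\beta M})^{-1}$.

The first theorem holds for every finite $N$. Its two schemes are defined in Algorithm 3.5.

**Theorem 3.1 (Network-independent bounds on the cost).** *On every network the following hold.*

1. *(lower bound) In a constant dilemma, every scheme with $\varrho>0$ has $P\ge\kappa$.*

2. *(any intensity of selection) In every $M$-bounded game, the threshold scheme with $\varepsilon=q/4$ is $(q/128)$-reliable and has*
$$P\le 21\,(M+2/\beta)(1+e^{\beta M}).$$

3. *(factor-two law) If $\beta M\le1/100$, then in every $M$-bounded game the quadratic scheme is $(\tau/56)$-reliable and has*
$$P\le2\kappa .$$

4. *(optimization problem) Let $K$ be the bound on the price, and $\gamma$ the reliability, in part 2 or part 3. In a constant dilemma, for $0<\varrho_0\le\gamma/d_{\max}-e^{-\gamma N/d_{\max}}$,*
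$$\frac\kappa2N^2\varrho_0\le E^*(\varrho_0)\le\frac K2\,(N^2\varrho_0+N).$$

The second theorem shows that these bounds are sharp. Consider a sequence of networks with $N\to\infty$. Call a sequence of schemes *admissible* if $\liminf\varrho>0$. The *optimal price* $P^*$ is the infimum of $\limsup P$ over admissible sequences. The *alternating ring* $R_a$, for $0<a\le1/2$ and even $N$, is the cycle whose links have weights $a$ and $1-a$ in turn. It is regular.

**Theorem 3.2 (Optimal prices and phase transition).** *Consider a constant dilemma.*

1. *(well-mixed population) For every $\beta$, complete graphs have $P^*=2\kappa\log2$. This is attained by giving all cooperators the reward $\theta^*$ when $|S|\le N/2$, and all defectors the fine $\theta^*$ otherwise. Admissible schemes that only reward cooperators, or only fine defectors, have $P\ge(\kappa-o(1))\log N$.*

2. *(ring) For every $\beta$, unweighted rings have $P^*=2\kappa$. Admissible schemes that at each step treat all players with the same strategy alike have $\liminf P/N>0$.*

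3. *(sparse networks) Fix $k\ge3$ and $\eta>0$. If $\beta M$ is small enough in terms of $k$ and $\eta$, then every connected unweighted graph with all degrees in $[3,k]$ has a $(\tau/56)$-reliable scheme with $P\le(1+\eta)\kappa$.*

4. *(phase transition) If $\beta M\le1/100$, no sequence of regular networks has a larger optimal price than the unweighted ring. If*
$$\beta M>\frac{\sqrt5}2-\log\frac{3+\sqrt5}2=0.1556\ldots,$$
*then $P^*>2\kappa$ for some $R_a$.*

5. *(worst case) For every $\beta$ and all sufficiently small $a$, the rings $R_a$ have*
$$P^*\ge\Big(M+\frac1{2\beta}\Big)(1+e^{\beta M}).$$
*Hence Theorem 3.1(2) is optimal up to an absolute constant.*

The scheme in part 1 is the "first carrot, then stick" policy of Chen et al. (2015), whose cost in finite populations was computed by Duong et al. (2023). The new statement is that, with incentive $\theta^*$, it is asymptotically optimal among all schemes.

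The third theorem concerns mutation. Its bounds contain no exponential factor.

**Theorem 3.3 (Cost of maintaining cooperation under mutation).** *Let $1/2<\omega<1$ and $0<\mu\le(1-\omega)/3$. In a constant dilemma, on every network and for every $\beta$,*
$$(2\omega-1)\,\kappa\mu N\le\bar E^*(\omega)\le6\log\Big(\frac4{1-\omega}\Big)\,\kappa\mu N .$$
*The upper bound holds for every $M$-bounded game. If $\mu>(1-\omega)/\omega$, no scheme achieves $\bar f\ge\omega$.*

Under weak selection, the lower bounds persist when the game is played with neighbours.

**Proposition 3.4 (Local Donation Game).** *Suppose that $\beta b^2\le c/2$. Then Theorem 3.1(1), and for $\omega\ge3/4$ the lower bound in Theorem 3.3, hold for the local Donation Game with $\kappa$ replaced by $4/(\beta(2+\beta b))$.*

For this game, the least price therefore lies between $(2-o(1))/\beta$ and $(4+o(1))/\beta$ as $\beta\to0$, uniformly over all networks.

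**Algorithm 3.5 (Local incentive schemes).**

**Inputs**: $\beta$, $M$ and the current state.

*Threshold scheme with parameter $0<\varepsilon\le q/4$.*

1. Put $\theta_\varepsilon=M+\beta^{-1}\log(8/\varepsilon)$.
2. Fine each defector with exposure greater than $1/2$ by $\theta_\varepsilon$.
3. Reward a cooperator by $\theta_\varepsilon$ if more than a fraction $\varepsilon/2$ of her link weight leads to defectors who are not fined.

*Quadratic scheme.*

1. Compute $\theta^*$ and $\tau$ from (3).
2. Reward each cooperator $u$ by $2(1-\tau)\theta^*\varphi_u^2$.
3. Fine each defector $v$ by $2(1+\tau)\theta^*\varphi_v^2$.

**Output**: the incentives for the next step.

## 4 Explicit computations

**Example 4.1 (Star).** Consider a constant dilemma on a star. Give each leaf that disagrees with the centre the reward $\theta^*$ if she cooperates, and the fine $\theta^*$ if she defects. Then $\Theta=\theta^*\operatorname{cut}(S)$, and the expected increment of $\operatorname{vol}(S)$ is $\tau\operatorname{cut}(S)/N$. Lemma S1 gives $P=\theta^*/\tau=\kappa$. So Theorem 3.1(1) is attained for every $N$ and $\beta$.

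**Example 4.2 (A price that does not depend on the network).** In the local Donation Game, reward each cooperator by $b\varphi_u$ and fine each defector by $b\varphi_v$. By (1), the fitness difference on every mixed link is $b-c$. Also $\Theta=2b\operatorname{cut}(S)$. Lemma S1 gives
$$P=\frac{2b}{\tanh(\beta(b-c)/2)}$$
on every network. For this game the exponential factor of Theorem 3.1(2) can therefore be avoided.

**Example 4.3 (Numerical values).** For a constant dilemma with $M=1$, equation (3) gives the following optimal incentives and prices.

| $\beta$ | $\theta^*$ | star: $\kappa$ | well-mixed: $2\kappa\log2$ | ring: $2\kappa$ |
|---|---|---|---|---|
| 0.01 | 40.0 | 207.7 | 288.0 | 415.4 |
| 0.1 | 9.34 | 23.7 | 32.8 | 47.4 |
| 1 | 2.73 | 3.91 | 5.42 | 7.81 |
| 10 | 1.33 | 1.43 | 1.98 | 2.86 |

## 5 Discussion

The growth of the cost per head with population size comes from restrictions on the scheme. In a well-mixed population, the factor $\log N$ found by Duong and Han (2021) is the penalty for using only one kind of incentive. On a ring, ignoring the positions of the players costs at least a factor of order $N$. With both incentives and local information, the price is bounded on all networks.

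The network still affects the constant. Under weak selection its effect is at most a factor of two. Square lattices are then cheaper than the well-mixed population, although under uniform incentives they are no faster. Under strong selection, weak links can make cooperation exponentially expensive to establish. The cost of maintaining it stays of order $\kappa\mu N$ in both regimes.

Several questions remain open. We have located the first failure of the factor-two law only between $\beta M=0.01$ and $\beta M=0.1557$. Our lower bound for the local Donation Game requires weak selection. We do not bound the time to fixation, which a bottleneck can make arbitrarily long. It would also be useful to treat directed networks, noisy observations, and payment per person when the mean degree far exceeds the minimum degree.

# Supplementary Information

## S1 The potential function

For a mixed link $uv$, put
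$$p=p_{uv}=(1+e^{-\beta(f_u-f_v)})^{-1},\qquad t=t_{uv}=2p-1=\tanh\big(\beta(f_u-f_v)/2\big).$$
In a step without mutation, $v$ copies $u$ with probability $w_{uv}p/(Nd_v)$, and $u$ copies $v$ with probability $w_{uv}(1-p)/(Nd_u)$.

The mixed links at a player $v$ have total weight $d_v\varphi_v$. Hence
$$\Theta\ge\sum_{uv}w_{uv}\Big(\frac{|r_u|}{\varphi_u}+\frac{|r_v|}{\varphi_v}\Big)\ge\sum_{uv}w_{uv}\frac{|r_u-r_v|}{\max(\varphi_u,\varphi_v)}.\tag{S1}$$
The first inequality is an equality when players with zero exposure receive nothing.

We take $\mu=0$ unless stated otherwise. The absorption time $T$ has finite mean, because incentives are bounded and the network is connected. Let $\mathbb E_C$ and $\mathbb E_D$ refer to the two initial conditions, and write
$$\langle X\rangle=\mathbb E_C\sum_{n<T}X_n+\mathbb E_D\sum_{n<T}X_n.$$
In particular $\langle\Theta\rangle=2E$.

For real $A$, define
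$$\Phi_A=\operatorname{vol}(S)+A\operatorname{cut}(S),\qquad \Gamma_A=\sum_{uv}w_{uv}G_{uv},$$
where
$$\begin{aligned}G_{uv}&=p(1+A-2A\varphi_v)-(1-p)(1-A+2A\varphi_u)\\&=t+A(1-\varphi_u-\varphi_v)+At(\varphi_u-\varphi_v).\end{aligned}\tag{S2}$$
For $|A|<1$, the quantity $G_{uv}$ is increasing in $p$.

**Lemma S1.** *For any $\mu$, given the past and the current incentives, the increment of $\Phi_A$ satisfies*
$$N\,\mathbb E[\Delta\Phi_A]=(1-\mu)\Gamma_A+\mu\big(2\operatorname{vol}(V\setminus S)-(1-A)N-4A\operatorname{cut}(S)\big).\tag{S3}$$
*For $\mu=0$,*
$$\mathbb E_C\sum_{n<T}\Gamma_A=N(N\rho_{D,C}-1-A),\qquad\mathbb E_D\sum_{n<T}\Gamma_A=N(1-A-N\rho_{C,D}),\tag{S4}$$
*and therefore $\langle\Gamma_A\rangle=N(N\varrho-2A)$.*

*Proof.* When a player $x$ switches, the cut changes by $d_x(1-2\varphi_x)$. So $\Phi_A$ increases by $d_v(1+A-2A\varphi_v)$ when a defector $v$ switches. It decreases by $d_u(1-A+2A\varphi_u)$ when a cooperator $u$ switches.

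Multiplying by the copying probabilities gives the term $\Gamma_A$. Summing the signed changes over all players gives the mutation term, since
$$\sum_{u\in S}d_u\varphi_u=\sum_{v\notin S}d_v\varphi_v=\operatorname{cut}(S).$$

For (S4), apply optional stopping. We have $\Phi_A(\emptyset)=0$ and $\Phi_A(V)=N$. The initial values are $\Phi_A(\{v\})=(1+A)d_v$ and $\Phi_A(V\setminus\{v\})=N-(1-A)d_v$, and $d_v$ has mean $1$. ∎

The next lemma reduces the upper bounds to inequalities in a single state.

**Lemma S2.** *Let $0\le A<1$ and $0<\gamma\le1$. If a scheme always satisfies $\Gamma_A\ge\gamma\operatorname{cut}(S)$, then it is $(\gamma/8)$-reliable and $\varrho>0$. If it also always satisfies $\Theta\le K\Gamma_A$, then*
$$J_C\le KN^2\rho_{D,C},\qquad J_D\le KN(1-N\rho_{C,D}),\qquad P\le K.$$

*Proof.* Lemma S1 gives $N^2\varrho\ge\langle\Gamma_A\rangle>0$, and it gives the three displayed bounds directly.

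A switch of $x$ changes $\Phi_A$ by at most $2d_x$ in absolute value. Hence $N\,\mathbb E[(\Delta\Phi_A)^2]\le4d_{\max}\operatorname{cut}(S)$. Put $\lambda=\gamma/(4d_{\max})$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$N\,\mathbb E[e^{-\lambda\Delta\Phi_A}-1]\le(-\lambda\gamma+4\lambda^2d_{\max})\operatorname{cut}(S)=0.$$
So $e^{-\lambda\Phi_A}$ is a supermartingale. Starting from $S$, cooperators therefore die out with probability at most $e^{-\lambda\operatorname{vol}(S)}$. It follows that
$$\rho_{D,C}\ge\frac1N\sum_v(1-e^{-\lambda d_v})\ge\frac\lambda2.$$
There are no loops, so $d_v\le N/2$ for all $v$. This gives $\rho_{C,D}\le e^{-\lambda N/2}$. ∎

## S2 Network-independent bounds

### S2.1 The threshold scheme

**Proposition S3.** *In an $M$-bounded game, the threshold scheme satisfies, with $A=1-2\varepsilon$,*
$$\Gamma_A\ge\frac\varepsilon4\operatorname{cut}(S)+\frac{2\varepsilon}{5\theta_\varepsilon}\,\Theta .$$

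*Proof.* Note that $\varepsilon<1/8$. Write
$$g=\tfrac12G_{uv}=p\big(\varepsilon+A(1-\varphi_v)\big)-(1-p)(\varepsilon+A\varphi_u).$$
Since $\varepsilon+A\varphi_u\le1-\varepsilon$,
$$g\ge\varepsilon-(1-p)+pA(1-\varphi_v).\tag{S5}$$
If either end of the link receives an incentive, then $1-p\le\varepsilon/8$, and so $pA\ge1-17\varepsilon/8$. We divide the mixed links into three types.

*Type 1: $v$ is fined.* Here $\varphi_v>1/2$, so $pA\ge\varepsilon/(4\varphi_v)$. By (S5),
$$g\ge\frac{7\varepsilon}8+\frac{\varepsilon(1-\varphi_v)}{4\varphi_v}=\frac\varepsilon8+\frac\varepsilon2+\frac\varepsilon{4\varphi_v}.$$
The weighted sum of the last term over these links is $\varepsilon/4$ times the volume of the fined players.

*Type 2: $v$ is not fined and $u$ is rewarded.* Here $\varphi_v\le1/2$, so
$$g\ge\frac{7\varepsilon}8+\frac12-\frac{17\varepsilon}{16}\ge\frac\varepsilon8+\frac25.$$
The type 2 links at a rewarded player $u$ have weight greater than $\varepsilon d_u/2$. So the term $2/5$ contributes at least $\varepsilon/5$ times the volume of the rewarded players.

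*Type 3: neither end receives an incentive.* Write $\varphi_u=\varphi_u'+\varphi_u''$, where $\varphi_u'\le\varepsilon/2$ comes from unfined defectors and $\varphi_u''$ from fined ones. We have $p\ge q\ge4\varepsilon$ and $\varphi_v\le1/2$. Therefore
$$g=p-\varepsilon-Ap\varphi_v-A(1-p)\varphi_u\ge\frac p2-\varepsilon-\varphi_u\ge\frac\varepsilon2-\varphi_u''.$$
The type 3 links at $u$ have weight $d_u\varphi_u'$. Their terms $-\varphi_u''$ thus contribute at least $-(\varepsilon/2)d_u\varphi_u''$. The type 1 links at $u$ have weight $d_u\varphi_u''$, so their middle term $\varepsilon/2$ covers this loss.

The players who receive an incentive have total volume $\Theta/\theta_\varepsilon$. Adding the three types gives
$$\tfrac12\Gamma_A\ge\frac\varepsilon8\operatorname{cut}(S)+\frac{\varepsilon\,\Theta}{5\theta_\varepsilon}.\qquad∎$$

### S2.2 The quadratic scheme

**Proposition S4.** *If $\beta M\le1/100$, then in an $M$-bounded game the quadratic scheme satisfies $\Theta\le2\kappa\Gamma_\tau$ and $\Gamma_\tau\ge(\tau/7)\operatorname{cut}(S)$.*

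*Proof.* From $y^3/6\le\beta M$ we get $y<0.4$, so $\tau<1/5$. Put
$$X=\frac{\beta\theta^*}2=\frac\tau{1-\tau^2}\le\frac5{24}.$$
For a mixed link, let $\xi=2\varphi_u-1$ and $\zeta=2\varphi_v-1$, and define
$$m=\frac{(1-\tau)\xi+(1+\tau)\zeta}2,\qquad s=\frac{(1-\tau)\xi^2+(1+\tau)\zeta^2}2,\qquad h=\frac{\xi-\zeta}2,\qquad z=2m+s.$$
Then $s=m^2+(1-\tau^2)h^2\le1$ and $|z|\le3\sqrt s$.

The scheme has $r_u-r_v=\theta^*(1+z)$. By (S1) and $\theta^*=\kappa\tau$,
$$\Theta=2\kappa\tau\sum_{uv}w_{uv}(1+m).$$
Also $1+m+m^2/7\ge1/7$ for $|m|\le1$. Both claims therefore follow once we show that, for $A=\tau$,
$$G_{uv}\ge\tau(1+m+s/7).\tag{S6}$$

By monotonicity in $p$, we may assume $\Pi_u-\Pi_v=-M$. Then $t=\tanh(y/2+Y)$ with $Y=Xz$. The addition formula for $\tanh$ gives
$$t-\tau=\frac{\tau z}R,\qquad R=Y\coth Y+\tau Y,$$
where $R=1$ if $Y=0$. By (S2), $G_{uv}=t-\tau m+\tau h(t-\tau)$. Hence
$$G_{uv}-\tau(1+m)=(t-\tau)(1+\tau h)-2\tau m=\frac\tau R\big[s+\tau hz-2m(R-1)\big].\tag{S7}$$

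Since $0\le Y\coth Y-1\le Y^2/3$,
$$|R-1|\le3X(X+\tau)\sqrt s\le0.26\sqrt s.$$
Moreover $3\tau\le0.62\sqrt{1-\tau^2}$. The Cauchy–Schwarz inequality now gives
$$|\tau hz|+2|m||R-1|\le\sqrt s\,\big(0.62\sqrt{1-\tau^2}\,|h|+0.52|m|\big)\le s\sqrt{0.62^2+0.52^2}\le0.81s.$$
As $0<R\le1.26$, the right-hand side of (S7) is at least $0.19\tau s/1.26\ge\tau s/7$. This proves (S6). ∎

### S2.3 Proof of Theorem 3.1

(1) By (2), $\kappa\tanh(\beta(r-M)/2)\le|r|$ for all real $r$. So (S1) gives $\Theta\ge\kappa\Gamma_0$, and Lemma S1 gives $2E\ge\kappa N^2\varrho$.

(2) For $\varepsilon=q/4$ we have $8/\varepsilon\le64e^{\beta M}$. Hence
$$\theta_\varepsilon\le2M+\beta^{-1}\log64\le(M+2/\beta)\log8.\tag{S8}$$
Apply Proposition S3 and Lemma S2 with $\gamma=\varepsilon/4$ and $K=5\theta_\varepsilon/(2\varepsilon)=10\theta_\varepsilon/q$. The claim follows because $10\log8<21$.

(3) Combine Proposition S4 with Lemma S2.

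(4) The lower bound is part 1. For the upper bound, take the scheme of part 2 or 3, and choose $\pi\in[0,1]$ with $\pi\rho_{D,C}-\rho_{C,D}=\varrho_0$. Reliability makes this possible. Always use the scheme when the initial mutant is a defector. When the initial mutant is a cooperator, use it with probability $\pi$, and otherwise pay nothing. The resulting advantage is at least $\varrho_0$. By Lemma S2,
$$2E\le\pi KN^2\rho_{D,C}+KN(1-N\rho_{C,D})=K(N^2\varrho_0+N).\qquad∎$$

## S3 Optimal prices and phase transition

In this section the game is a constant dilemma.

### S3.1 Two lower bounds

**Lemma S5.** *Let $0<\eta\le\tanh(\beta M/4)$ and $\kappa_\eta=(1/\kappa+2\eta/M)^{-1}$. Let $\ell_1,\dots,\ell_{N-1}>0$ satisfy $\ell_{i+1}\le(1+\eta)\ell_i$. Suppose that a scheme on a regular network satisfies $\Theta\ge\ell_{|S|}\sum_{uv}w_{uv}|r_u-r_v|$ before absorption. Then*
$$2E\ge N\kappa_\eta\Big(\varrho\sum_{i=2}^{N-1}\ell_i-2\ell_1\Big).$$

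*Proof.* Put $r=r_u-r_v$. If $|r|\le M/2$, then $t+\eta\le0$. Otherwise $t+\eta\le|r|/\kappa+2\eta|r|/M$. In both cases,
$$(1+\eta)p-(1-p)\le t+\eta\le|r|/\kappa_\eta.$$

Let $U_i$ and $D_i$ be the expected numbers of upward and downward jumps of $|S|$ from $i$, summed over the two initial conditions. Counting crossings between $i$ and $i+1$ gives $U_i-D_{i+1}=\varrho$ for $1\le i\le N-2$. Also $D_1\le2$.

In one step, the two jumps have probabilities $\sum_{uv}w_{uv}p/N$ and $\sum_{uv}w_{uv}(1-p)/N$. Hence
$$\frac{2E}{N\kappa_\eta}\ge\sum_{i=1}^{N-1}\ell_i\big((1+\eta)U_i-D_i\big)\ge\sum_{i=1}^{N-2}\ell_{i+1}(U_i-D_{i+1})-\ell_1D_1.\qquad∎$$

For $\alpha>0$ and $0<\varphi\le1$, define
$$\psi_\alpha(\varphi)=\sup_{r\ge0}\big[\alpha\tanh(\beta(r-M)/2)-r/\varphi\big].$$

**Lemma S6.** *If $\psi_\alpha(a)+\psi_\alpha(1-a)\le0$, then the rings $R_a$ have $P^*\ge\alpha$. For $a=1/2$, odd $N$ is also allowed.*

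*Proof.* Choose a real $A$ such that $\psi_\alpha(\varphi)+\alpha A(1-2\varphi)\le0$ for both $\varphi=a$ and $\varphi=1-a$. This is possible because the two values of $1-2\varphi$ are opposite.

The set $S$ is always an arc. If $2\le|S|\le N-2$, both ends of a mixed link have exposure equal to the weight $\varphi$ of that link. Then $G_{uv}=t+A(1-2\varphi)$, and (S1) gives $\Theta\ge\alpha\Gamma_A$.

If $|S|\in\{1,N-1\}$, then $\operatorname{cut}(S)=1$ and $\alpha\Gamma_A\le L:=\alpha(1+|A|)$. So $\Theta\ge\alpha\Gamma_A$ can fail only when $\Theta<L$, and then by at most $L$. In such a step all $|r_v|<L$. Absorption therefore occurs with probability at least $p_0/N$, where $p_0=(1+e^{\beta(M+2L)})^{-1}$. The expected number of such steps is at most $N/p_0$ for each initial condition. By Lemma S1,
$$2E\ge\alpha N(N\varrho-2A)-2LN/p_0.$$
Divide by $N^2\varrho$ and let $N\to\infty$. ∎

### S3.2 Proof of Theorem 3.2

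**(1) Well-mixed population.** When $|S|=i$, we have $\varphi_u=(N-i)/(N-1)$ and $\varphi_v=i/(N-1)$. By (S1), for large $N$ Lemma S5 applies to every scheme, with
$$\ell_i=\frac{N-1}{\max(i,N-i)},\qquad\eta=\frac2N.$$
Since $\sum_i\ell_i=2N\log2+O(1)$, we obtain $P^*\ge2\kappa\log2$.

Under the stated scheme, $t=\tau$ on every mixed link. The scheme is admissible by Lemma S2 with $A=0$, and it has $\Theta=\kappa\ell_i\Gamma_0$. Therefore
$$2E=N\kappa\sum_i\ell_i(U_i-D_i).$$
The jumps of $|S|$ form a random walk with drift $\tau$, so $U_i+D_i\le2/\tau$. The sequence $\ell_i$ is bounded by $2$ and has total variation at most $2$. Using $U_i=\varrho+D_{i+1}$ and summing by parts, we get $2E=N\kappa\big(\varrho\sum_i\ell_i+O(1)\big)$. Hence $P\to2\kappa\log2$.

For reward only, apply Lemma S5 with $\ell_i=(N-1)/(N-i+1/\eta)$. For fines only, use $\ell_i=(N-1)/i$. For fixed $\eta$, in both cases $\sum_i\ell_i\sim N\log N$ and $\ell_1\le N$. Thus $\liminf P/\log N\ge\kappa_\eta$, and we let $\eta\to0$.

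**(2) Ring.** By (2), $\psi_{2\kappa}(1/2)=0$. So Lemma S6 gives $P^*\ge2\kappa$.

Conversely, give the reward $\theta^*$ to each cooperator who has a defecting neighbour. Before absorption, $\operatorname{cut}(S)=1$, $\Gamma_0=\tau$ and $\Theta\le2\theta^*$. Lemma S2 gives $P^*\le2\kappa$.

A scheme that treats players with the same strategy alike satisfies
$$\Theta\ge\min(i,N-i)\sum_{uv}w_{uv}|r_u-r_v|.$$
Apply Lemma S5 with a fixed $\eta$ and $\ell_i=\min(1+\eta(i-1),N-i)$. Here $\sum_i\ell_i$ is of order $N^2$, which proves the last claim.

**(3) Sparse networks.** Call a player *isolated* if her exposure is $1$, and let $I$ be the total volume of the isolated players. Use the quadratic scheme, and increase the reward or fine of every isolated player by $\theta'=\sqrt{\theta^*/\beta}$. This only increases each $p$. So Proposition S4 and Lemma S2 still give $(\tau/56)$-reliability.

As $\beta M\to0$, we have $\beta\theta'\to0$ and $M<\theta^*=o(\theta')$. In particular, we may assume that every $p$ lies in $[1/4,3/4]$. We claim that
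$$\langle\operatorname{cut}\rangle\le C_k\langle I\rangle\tag{S9}$$
for a constant $C_k$ that depends only on $k$.

To prove this, let each player revise at the times of an independent Poisson process of rate $1$. Expected sums over steps become $N$ times expected time integrals. Suppose that $uv$ is a mixed link at time $\sigma$. Choose two distinct neighbours $v',v''$ of $v$ other than $u$. Write $x\leftarrow x'$ for a revision in which $x$ picks $x'$ and ends with the strategy of $x'$. Consider the sequence
$$v''\leftarrow v,\quad v\leftarrow u,\quad v'\leftarrow v,\quad v\leftarrow v'',\quad x\leftarrow u\ \text{ for each neighbour }x\ne v\text{ of }u,\quad u\leftarrow v,\quad v\leftarrow v'.$$
After the first four revisions, $u$ and $v'$ cooperate and $v$ defects. At the end, $u$ defects and all her neighbours cooperate.

The sequence has at most $k+5$ revisions and involves at most $k+3$ players. Each revision has the required outcome with conditional probability at least $1/(4k)$, whatever happens elsewhere. So these players make exactly these revisions during $(\sigma,\sigma+1]$ with probability at least
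$$C_k^{-1}=\frac{e^{-(k+3)}}{(k+5)!\,(4k)^{k+5}}.$$
Hence
$$\mathbb P(u\text{ is isolated at time }\sigma+1)\ge C_k^{-1}\,\mathbb P(u\in S\text{ and }\varphi_u>0\text{ at time }\sigma).$$
Multiply by $d_u$, sum over $u$ and integrate over $\sigma\ge0$. Both $I$ and the cut vanish after absorption, so (S9) follows.

On a mixed link with $j\in\{0,1,2\}$ isolated ends,
$$t\ge\tanh\big(\beta(j\theta'-M)/2\big)\ge\frac j2\tanh(\beta\theta')-\frac{\beta M}2.$$
Here we used that $\tanh$ is $1$-Lipschitz, and concave on $[0,\infty)$. Summing over mixed links gives
$$2\Gamma_0\ge I\tanh(\beta\theta')-\beta M\operatorname{cut}(S).$$
Also $\Theta\le\theta'I+4\theta^*\operatorname{cut}(S)$. By Lemma S1 and (S9), for small $\beta M$,
$$P=\frac{\langle\Theta\rangle}{\langle\Gamma_0\rangle}\le\frac{2(\theta'+4C_k\theta^*)}{\tanh(\beta\theta')-C_k\beta M}=\frac{2+o(1)}\beta.$$
Since $\kappa\ge2/\beta$, this proves the claim.

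**(4) Phase transition.** The first statement follows from part 2 and Theorem 3.1(3).

For the second, let $\psi=\psi_{2\kappa}$. At $\varphi=1/2$, the supremum defining $\psi$ is attained only at $r=\theta^*>M$. For $\varphi$ near $1/2$, it is therefore attained at the unique $r>M$ satisfying
$$\cosh^2x=\beta\kappa\varphi,\qquad x=\beta(r-M)/2.$$
Differentiating gives $r'=1/(\beta\varphi\tanh x)$ and $\psi'=r/\varphi^2$. Using $\tau\sinh y=\cosh y-1$, we find
$$\psi''(1/2)=8\Big(\frac1{\beta\tau}-2\theta^*\Big)=\frac8{\beta\tau}(3-2\cosh y).$$
This is negative exactly when $\cosh y>3/2$, which is the stated condition on $\beta M$.

Since $\psi(1/2)=0$, we then have $\psi(a)+\psi(1-a)<0$ for $a$ slightly below $1/2$. The function $\psi_\alpha$ is $1$-Lipschitz in $\alpha$. So Lemma S6 applies with some $\alpha>2\kappa$.

**(5) Worst case.** Put $\alpha=(2M+1/\beta)/(2q)$ and $t_0=\tanh(\beta M/2)$. If $a\le2/(\alpha\beta)$, the expression defining $\psi_\alpha(a)$ is non-increasing in $r$. Hence $\psi_\alpha(a)=-\alpha t_0$.

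For $r\ge2M$,
$$\tanh\frac{\beta(r-M)}2-t_0=2q\Big(1-\frac{1+e^{\beta M}}{1+e^{\beta(r-M)}}\Big)\le2q\big(1-e^{-\beta(r-2M)}\big)\le2q\min\{1,\beta(r-2M)\}\le\frac r\alpha.$$
For $0\le r<2M$ the left-hand side is negative. So $\psi_\alpha(1-a)\le\psi_\alpha(1)\le\alpha t_0$, and Lemma S6 gives $P^*\ge\alpha$. ∎

## S4 Mutation: proof of Theorem 3.3

Since $\Phi_A$ is bounded, the expected time average of the right-hand side of (S3) tends to $0$. We use this fact throughout.

*Lower bound.* Take $A=0$ and use $\Theta\ge\kappa\Gamma_0$. This gives
$$(1-\mu)\bar E\ge\kappa\mu N(2\bar f-1).$$

*Upper bound.* Put $\varepsilon=\min\{q/4,1-\omega\}$. We first check that
$$\theta_\varepsilon\le\kappa\log\frac4{1-\omega}.$$
If $\varepsilon=q/4$, this follows from (S8), $\kappa\ge M+2/\beta$ and $\omega>1/2$. If $\varepsilon=1-\omega$, then $\varepsilon<1/8$, and so $\theta_\varepsilon\le(\kappa/2)\log(8/\varepsilon)\le\kappa\log(4/\varepsilon)$.

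It remains to achieve $\bar f\ge\omega$ with $\bar E\le6\theta_\varepsilon\mu N$. There are two cases.

Suppose that $\mu\le\varepsilon/17$. Use the threshold scheme and take $A=1-2\varepsilon$. Since $(1-\mu)\varepsilon/4\ge4\mu$, Proposition S3 and (S3) give
$$N\,\mathbb E[\Delta\Phi_A]\ge\frac{2\varepsilon(1-\mu)}{5\theta_\varepsilon}\,\Theta+2\mu\big(\operatorname{vol}(V\setminus S)-\varepsilon N\big).$$
Averaging yields $\bar f\ge1-\varepsilon\ge\omega$ and $\bar E\le5\theta_\varepsilon\mu N/(1-\mu)\le6\theta_\varepsilon\mu N$.

Suppose instead that $\mu>\varepsilon/17$. Fine every defector by $\theta_\varepsilon$. Put $\varepsilon'=\varepsilon/8+2\mu$, which is at most $1-\omega$, and take $A=1-2\varepsilon'>0$. Inequality (S5) holds with $\varepsilon'$ in place of $\varepsilon$, and $1-p\le\varepsilon/8$. Hence $G_{uv}\ge4\mu$. Since $1-\mu\ge A$,
$$N\,\mathbb E[\Delta\Phi_A]\ge2\mu\big(\operatorname{vol}(V\setminus S)-\varepsilon'N\big).$$
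Averaging yields $\bar f\ge1-\varepsilon'\ge\omega$ and $\bar E\le\theta_\varepsilon\varepsilon'N\le5\theta_\varepsilon\mu N$.

*Infeasibility.* Under any scheme, a revising cooperator switches with probability at least $\mu$. Therefore
$$N\,\mathbb E[\Delta\operatorname{vol}(S)]\le\operatorname{vol}(V\setminus S)-\mu\operatorname{vol}(S).$$
Averaging gives $\bar f\le1/(1+\mu)$, which is less than $\omega$ when $\mu>(1-\omega)/\omega$. ∎

## S5 Local Donation Game: proof of Proposition 3.4

Put $B=\beta b/2$ and $z=\beta c/2$. The hypotheses give $4B^2\le z<B<1/4$. Take $A=-B$. For a mixed link, write
$$x=B(1-\varphi_u-\varphi_v)-z,\qquad h=B(\varphi_u-\varphi_v),\qquad r=r_u-r_v.$$
Then $|x|\le2B$ and $|h|\le B$. By (1) and (S2),
$$G_{uv}=(1-h)\tanh(x+\beta r/2)-x-z.$$
At $r=0$, this is at most
$$\frac{|x|^3}3+|h||x|-z\le\frac83B^3+2B^2-4B^2<0.$$
Hence $G_{uv}\le(1+B)\beta|r|/2$ for all $r$. By (S1),
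$$\Theta\ge\kappa'\,\Gamma_{-B},\qquad\text{where }\kappa'=\frac4{\beta(2+\beta b)}.$$

For $\mu=0$, Lemma S1 gives $2E\ge\kappa'N(N\varrho+2B)$, so $P\ge\kappa'$.

For $\mu>0$, average (S3) and use $\operatorname{cut}(S)\le\operatorname{vol}(V\setminus S)$. This gives
$$(1-\mu)\bar E\ge\kappa'\mu N\big(2\bar f-1+B(4\bar f-3)\big).$$
The right-hand side is at least $(2\omega-1)\kappa'\mu N$ when $\bar f\ge\omega\ge3/4$. ∎
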